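\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\mb}{\mathbf}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\m}{\mathbf m}
\newcommand{\bb}{\mathbf b}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\e}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bP}{\mathbf P}
\newcommand{\be}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\Rc}{\mathcal R_{\mathrm{com}}}
\newcommand{\Rp}{\mathcal R_{\mathrm{par}}}
\DeclareMathOperator{\var}{var}
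\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal inference from regression sketches of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known pivotal quantities for sketched regression need more sketched rows, $k$, than
covariates, $p$. We determine how accurately one regression coefficient, or the residual
sum of squares, can be recovered from a Gaussian sketch of any size $k\ge2$. We assume that
the eigenvalues of $\X\T\X$ lie in a known interval $[1/\kappa,1]$ with $\kappa>1$, and that
the coefficient norm and the residual sum of squares are at most one. Up to factors
depending only on $\kappa$, the minimax mean squared error for both complete and partial
sketching is
\[
k^{-\omega}\min\left\{\log k,\ \frac{\max(k,p)}{|k-p|}\right\}.
\]
Here $\omega=1$ if $k\ge p$. If $k<p$, then $\omega\in(0,1)$ is an explicit ratio of elliptic
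integrals depending on $p/k$ and $\kappa$. When $p^{1-1/r}\ll k\ll p^{1-1/(r+1)}$ for a fixed
integer $r$, we find the exact limiting error for a coefficient. It equals that of $r$
steps of Chebyshev iteration for the complete sketch, and of $r+1$ steps for the partial
sketch. As the full sample size tends to infinity, the lower bounds apply to every
data-oblivious sketch. The same theorem gives the minimax rate for a coefficient and for
the error variance in Gaussian random-design regression with unknown, well-conditioned
covariance and no sparsity.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sketch compresses the $n$ rows of a data set into $k$ random linear combinations, on which
the analysis is then carried out. \citet{woodruff14} surveys the worst-case guarantees for
this approach. For regression, \citet{ahfock21} studied the sampling properties of sketched
estimators, and \citet{browne23} constructed pivotal quantities that can be evaluated without
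fitting the full model. \citet{wang24} give asymptotic inference for a range of fast
sketches. The best attainable error for the whole coefficient vector is studied by
\citet{sridhar20} and \citet{epperly26}.

Let $\X$ be an $n\times p$ covariate matrix of full rank, with $n>p$, and let $\y$ be the
response. We write
\[
\Sig=\X\T\X,\qquad \bb=\X\T\y,\qquad \be_F=\Sig^{-1}\bb,\qquad SSR_F=\y\T\y-\bb\T\Sig^{-1}\bb .
\]
A Gaussian sketch uses a $k\times n$ matrix $\mb S$ of independent $N(0,1/k)$ entries. In
\emph{complete sketching} the analyst has $\X_s=\mb S\X$ and $\y_s=\mb S\y$. In \emph{partial
sketching} the analyst also has $\X\T\y$ and $\y\T\y$, which are cheap to compute. The data
are fixed, and the rows $(\eta_i,\bxi_i\T)$ of $\sqrt k\,(\y_s,\X_s)$ are independent with
\begin{equation}\label{eq:model}
\begin{pmatrix}\eta_i\\ \bxi_i\end{pmatrix}\sim N_{p+1}(\mb 0,\Gam),\qquad
\Gam=\begin{pmatrix}\y\T\y&\bb\T\\ \bb&\Sig\end{pmatrix}.
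\end{equation}
Since $n>p$, every positive semidefinite $\Gam$ with $\Sig\succ\mb 0$ arises from some data set.

The marginal pivots of \citet{browne23} have $k-p$ degrees of freedom for the complete sketch
and $k-p+1$ for the partial sketch. They give wide intervals when $k$ is close to $p$, and
they do not exist when $k<p$. Yet a sketch with $k>p$ rows contains more numbers than
$\X\T\X$ itself. This raises three questions. What can be inferred about a coefficient once
the degrees of freedom run out? Does the boundary $k=p$ belong to the problem, or only to
least squares? And how much is gained by knowing $\X\T\y$ exactly?

We answer these questions for data sets in which the spectrum of $\Sig$ lies in a known
interval $[1/\kappa,1]$ and $\|\be_F\|$ and $SSR_F$ are at most one. Theorem~\ref{thm:main}
gives the minimax mean squared error for a linear combination $\m\T\be_F$ and for $SSR_F$,
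for all $k\ge2$ and all $p$, up to factors depending only on $\kappa$. The error has order
$1/k$ when $p/k$ is a constant below one, and order $(\log k)/k$ at $k=p$. When $p/k$ is a
constant above one it has order $k^{-\omega}$ for an explicit $\omega\in(0,1)$. Thus the
parametric rate is lost exactly at $k=p$, although useful information persists well beyond
that point. Partial sketching does not improve the rate. Theorem~\ref{thm:steps} shows that,
for a coefficient and a polynomially small sketch, it is worth exactly one step of Chebyshev
iteration.

By (\ref{eq:model}), a complete sketch is also a sample of size $k$ from a Gaussian linear
model with coefficients $\be_F$, error variance $SSR_F$ and unknown covariate covariance
$\Sig$. The closest earlier work is in that setting. Root-$k$ inference on a coefficient
without sparsity of $\be_F$ is possible when $\Sig$ is known or the relevant row of
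$\Sig^{-1}$ is sufficiently sparse \citep{bradic22}; see \citet{chen24} for the regime in which
$p$ is proportional to $k$. For unknown $\Sig$, \citet{verzelen18} proved that the explained
variance cannot be estimated consistently when $p\ge k^{1+\epsilon}$. \citet{kong18} showed
that any fixed accuracy for it can nevertheless be reached with $p^{1-\epsilon}$ observations,
where $\epsilon$ depends on the accuracy and on $\kappa$. These two papers already point to
$k=p^{1-o(1)}$ as the boundary of consistency. To our knowledge the minimax rate was not
known, nor was it known whether the root-$k$ rate is attainable when, say, $p=2k$.

Our estimator follows \citet{kong18} in replacing $\Sig^{-1}$ by a polynomial and estimating
its terms without bias. U-statistics of the same form occur in \citet{robins08}. Obtaining
lower bounds from the dual of an approximation problem goes back to \citet{lepski99} and
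\citet{cai11}, and \citet{polyanskiy17} used complex analysis to find a minimax exponent from
such a dual pair. The main new ingredient here is Lemma~\ref{lem:info}, an information
inequality for rotation-invariant statistics. It uses higher derivatives of the likelihood,
as in \citet{bhatt46}, and matches the variance of the U-statistics term by term.

Section~\ref{sec:complete} states the main theorem and constructs the estimator from the
complete sketch. Section~\ref{sec:part} proves the lower bound for the partial sketch and then
compares the two exactly. Section~\ref{sec:ext} treats other sketching matrices.

\section{Optimal Inference for Complete Sketching}\label{sec:complete}

\subsection{The minimax rate under repeated sketching}

\begin{assumption}[For the full data set]\label{ass}
For a known $\kappa>1$,
\[
\kappa^{-1}\I\preceq\X\T\X\preceq\I,\qquad \|\be_F\|\le1,\qquad SSR_F\le1 .
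\]
\end{assumption}

The target $\theta$ is either $SSR_F$ or $\m\T\be_F$ for a given unit vector $\m$. Let $\Rc$ be
the infimum, over estimators $\widehat\theta$ based on the complete sketch, of the largest value
of $E(\widehat\theta-\theta)^2$ under Assumption~\ref{ass}. Define $\Rp$ in the same way for the
partial sketch, so that $\Rp\le\Rc$. Neither depends on $n$. Since $|\theta|\le1$, estimators may
always be clipped to $[-1,1]$.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from
line to line, and $\asymp$ denotes equality up to such constants. ``Large $k$'' means $k\ge C$.
We put
\[
\gamma=p/k,\qquad a=1-1/\kappa,\qquad \B=\I-\Sig ,
\]
so the spectrum of $\B$ lies in $[0,a]$. Set $\omega=1$ if $\gamma\le1$, and otherwise
\begin{equation}\label{eq:omega}
\omega=\frac{\displaystyle\int_a^1\{x(x-a)(\gamma-ax)\}^{-1/2}\,dx}
{\displaystyle\int_a^{\sqrt\gamma}\{x(x-a)(\gamma-ax)\}^{-1/2}\,dx}.
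\end{equation}
Finally, with $1/0=\infty$, let
\[
\Psi=k^{-\omega}\min\left\{\log k,\ \frac{\max(k,p)}{|k-p|}\right\}.
\]

\begin{theorem}\label{thm:main}
For either target, every $\kappa>1$, every $k\ge2$ and every $p\ge1$, the minimax risks under
Assumption~\ref{ass} satisfy
\[
c\,\Psi\le\Rp\le\Rc\le C\,\Psi .
\]
\end{theorem}

For example, $\kappa=4$ and $p=2k$ give $\omega\approx0.63$. The next lemma, proved in
Appendix~\ref{app:complete}, collects what we need to know about the exponent.

\begin{lemma}\label{lem:omega}
Let $\gamma>1$ and $R=\sqrt\gamma$.
\begin{enumerate}
\item[(i)] In the slit disc $\{|z|<R\}\setminus[0,a]$, the harmonic measure of the circle $|z|=R$
seen from $z=1$ is $\omega$.
\item[(ii)] $(1-\omega)/\omega\asymp\log\gamma$.
\item[(iii)] There is a function $H$, analytic on $|z|<R$ and real on the real axis, with
$H(1)=1$, $|H|\le Ck^{-\omega/2}$ on $[0,a]$ and $|H|\le Ck^{(1-\omega)/2}$ on the disc.
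\end{enumerate}
\end{lemma}

By part (ii) and Theorem~\ref{thm:main}, for fixed $\kappa$ the minimax risk tends to zero if and
only if $k\to\infty$ and $\log p\le\{1+o(1)\}\log k$.

\subsection{Unbiased estimators for polynomials}

Let $\mb M_i=\I-\bxi_i\bxi_i\T$, which has mean $\B$, and let $\av$ denote an average over all
ordered tuples of distinct row indices. Define
\begin{align*}
U_j^{(0)}&=\av\ \m\T\mb M_{i_1}\cdots\mb M_{i_j}\bb,\\
U_j^{(1)}&=\av\ \m\T\mb M_{i_1}\cdots\mb M_{i_j}\bxi_{i_{j+1}}\eta_{i_{j+1}},\\
U_j^{(2)}&=\av\ \eta_{i_0}\bxi_{i_0}\T\mb M_{i_1}\cdots\mb M_{i_j}\bxi_{i_{j+1}}\eta_{i_{j+1}}.
\end{align*}
The first two have mean $\m\T\B^j\bb$ and the third has mean $\bb\T\B^j\bb$. Only $U_j^{(0)}$ needs
the partial sketch. For a real polynomial $Q(x)=\sum_{j=0}^Lq_jx^j$, set $q_j=0$ for all other
$j$ and write $\bar q_j=\max_{i\ge j}|q_i|$. Let $\bar\gamma=\max(\gamma,1/2)$.

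\begin{lemma}\label{lem:var}
Under Assumption~\ref{ass}, if $(L+2)^2\le k$ and $s\in\{0,1,2\}$, then
\[
\var\Big(\sum_{j=0}^Lq_jU_j^{(s)}\Big)\le\frac Ck\sum_{r=1}^{L+s}\bar\gamma^{\,r-1}\bar q_{r-s}^{\,2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:complete}. Our estimators of $\m\T\be_F$ and $SSR_F$ are,
respectively,
\begin{equation}\label{eq:est}
\sum_{j=0}^Lq_jU_j^{(1)}\qquad\mbox{and}\qquad \y_s\T\y_s-\sum_{j=0}^Lq_jU_j^{(2)} .
\end{equation}
Their biases are $-\m\T\{\I-\Sig Q(\B)\}\be_F$ and $\be_F\T\Sig\{\I-\Sig Q(\B)\}\be_F$. Also
$\y\T\y\le2$, so $\var(\y_s\T\y_s)\le8/k$. In both cases Lemma~\ref{lem:var} therefore gives
\begin{equation}\label{eq:mse}
E(\widehat\theta-\theta)^2\le\max_{0\le x\le a}|1-(1-x)Q(x)|^2
+\frac Ck\Big(1+\bar\gamma\sum_{j=0}^L\bar\gamma^{\,j}\bar q_j^{\,2}\Big).
\end{equation}
The bias depends on $Q$ along the interval $[0,a]$, while the variance depends on its size on a
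circle of radius $\sqrt{\bar\gamma}$. This is why the slit disc appears.

\subsection{The choice of polynomial}

We now prove the upper bound in Theorem~\ref{thm:main}. Since $\Psi\ge(\log2)/k$, the estimator
zero suffices for bounded $k$. Let $k$ be large and take
\begin{equation}\label{eq:L}
L=\lceil\log k/\log(1/a)\rceil,\qquad\mbox{so that}\quad a^L\le1/k .
\end{equation}

If $\gamma\le1+1/\log k$, take $q_0=\cdots=q_L=1$. The bias is at most $1/k$. The sum
$\sum_{j\le L}\bar\gamma^{\,j}$ is at most $C\log k$, and at most $2/(1-\gamma)$ when $\gamma<1$. Hence
(\ref{eq:mse}) is at most $C\Psi$.

If $\gamma>1+1/\log k$, then $\Psi\asymp k^{-\omega}\gamma/(\gamma-1)$. With $H$ from
Lemma~\ref{lem:omega}, put
\[
G(z)=H(z)\,\frac{\gamma-1}{\gamma-z}=\sum_{i\ge0}g_iz^i .
\]
Then $G(1)=1$ and $|G|\le Ck^{-\omega/2}$ on $[0,a]$. The mean square of
$(\gamma-1)/(\gamma-z)$ on $|z|=R$ is $(\gamma-1)/\gamma$, so Parseval's identity gives
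\[
\|G\|^2:=\sum_i\gamma^ig_i^2\le Ck^{1-\omega}(\gamma-1)/\gamma .
\]
Let $Q$ be the Taylor polynomial of degree $L$ of $\{1-G(z)\}/(1-z)$. The $j$th Taylor coefficient
is $\sum_{i>j}g_i$. By the Cauchy--Schwarz inequality, its modulus is at most
$\|G\|(\gamma-1)^{-1/2}\le C\sqrt k$. Truncation therefore changes the function by at most
$C\sqrt k\,a^L\le Ck^{-1/2}$ on $[0,a]$, and the squared bias is at most $Ck^{-\omega}$.

For the variance, $R^j\bar q_j\le\sum_{l\ge1}R^{-l}\,R^{j+l}|g_{j+l}|$. Minkowski's inequality gives
\[
\frac\gamma k\sum_j\gamma^j\bar q_j^{\,2}\le\frac{\gamma\,\|G\|^2}{k(R-1)^2}
\le\frac{4\gamma^2\|G\|^2}{k(\gamma-1)^2}\le Ck^{-\omega}\frac\gamma{\gamma-1}.
\]
Thus (\ref{eq:mse}) is again at most $C\Psi$, and $\Rc\le C\Psi$. \qed

\begin{remark}
The estimator of $\m\T\be_F$ is linear in $\y$. For any response its mean squared error is
therefore at most $C\Psi(\|\be_F\|^2+SSR_F)$. Under repeated samples
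$\y\sim N(\X\be_0,\sigma^2\I)$, it estimates $\m\T\be_0$ with mean squared error at most
$C\Psi(\|\be_0\|^2+n\sigma^2)+2\kappa\sigma^2$.
\end{remark}

\subsection{Aside: Computing the estimator}

The statistic $U=U_j^{(s)}$ has about $k^l$ terms, where $l=j+s\le C\log k$. Colour coding
\citep{alon95} avoids enumerating them. Give the rows independent uniform colours from a set of
size $l$, retain the tuples with $l$ distinct colours, and weight them by $l^l/l!\le e^l$. A
recursion over sets of colours evaluates the result in $O(2^lkp)$ operations, and its mean over
colourings is $U$.

Its second moment is at most $e^{2l}E(U^2)$, because the product of a symmetric kernel evaluated
on two index sets has nonnegative expectation. The bounds above give $q_j^2E(U^2)\le Ck$.
Averaging over $k^C$ colourings thus adds at most $1/k$ to the risk, so the rate $\Psi$ is
attained in $k^Cp$ arithmetic operations.

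\section{Optimal Inference for Partial Sketching}\label{sec:part}

\subsection{An information inequality for invariant statistics}

Let $\mb O$ be an orthogonal matrix with $\mb O\m=\m$. Replacing $\X$ by $\X\mb O\T$ preserves
Assumption~\ref{ass} and both targets, and maps $(\bxi_i,\bb)$ to $(\mb O\bxi_i,\mb O\bb)$. We call a
statistic \emph{invariant} if it is unchanged by all these maps. By Jensen's inequality, averaging
an estimator over $\mb O$ does not increase its maximum risk. It is therefore enough to consider
bounded invariant estimators.

We identify $\mathbb R^p$ with the covariate coordinates of $\mathbb R^{p+1}$ and let $\e_y$ be the
response coordinate vector. For a function of $\Gam$, let $D_{\bu,\bw}$ denote the derivative in
the direction $\bu\bw\T+\bw\bu\T$.

\begin{lemma}\label{lem:info}
Suppose Assumption~\ref{ass} holds, $SSR_F\ge1/2$ and $\gamma\ge1/2$. Let
$\mathcal V\subseteq\mathcal A\subseteq\mathbb R^p$ be subspaces such that $\bb\in\mathcal V$ and $\Sig$ acts as
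the identity on $\mathcal A^\perp$. Let $\bP$ be the orthogonal projection onto $\mathcal V$, and let
$L\ge1$ satisfy $4(L+\dim\mathcal A)^2\le\min(k,p)$.

Let $W$ be a bounded function of $(\X_s,\y_s)$ that is unchanged by orthogonal maps of the
covariates fixing $\mathcal V$ pointwise, and put $\phi(\Gam)=E_{\Gam}(W)$. Then, for $\bw\in\mathcal A$ and
$\bu\in\mathbb R\e_y\oplus\mathcal V$ with $\|\bu\|\le1$,
\[
|D_{\bu,\bw}\phi(\Gam)|^2\le Ck\var(W)
\Big\{\sum_{r=0}^{L-1}\gamma^{-r}\|\bP\B^r\bw\|^2+\gamma^{-L}\|\B^L\bw\|^2\Big\}.
\]
\end{lemma}

The Cram\'er--Rao inequality would have $\|\bw\|^2$ inside the braces. Lemma~\ref{lem:info} says that,
up to a remainder, an invariant statistic responds only to the vectors $\bP\B^r\bw$, and that the
$r$th of these is discounted by $\gamma^{-r}$. The proof is in Appendix~\ref{app:part}.

We apply the lemma along smooth paths of data sets on which $\Sig$ and $\y\T\y$ are fixed, and
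$\bb_t$ moves with $\|\bb_t\|>0$ constant and $\m\T\bb_t=0$. For a statistic of the complete sketch,
\begin{equation}\label{eq:dcom}
\frac d{dt}E_t(W)=D_{\e_y,\dot\bb_t}\phi .
\end{equation}

For the partial sketch, $\bb_t$ is observed, so we first rotate it back. Fix $t$ and define $\phi$ by
freezing the observed cross-products at their values at $t$. For $t'$ near $t$, let $\mb O_{t'}$ be
the plane rotation taking $\bb_t$ to $\bb_{t'}$. It fixes $\m$, and its derivative at $t'=t$ is
$(\dot\bb_t\bb_t\T-\bb_t\dot\bb_t\T)/\|\bb_t\|^2$. If $W$ is invariant, then $E_{t'}(W)$ is the value of
$\phi$ at the matrix obtained from $\Gam_t$ by replacing $\Sig$ with $\mb O_{t'}\T\Sig\mb O_{t'}$. Hence
\begin{equation}\label{eq:dpar}
\frac d{dt}E_t(W)=\|\bb_t\|^{-2}\big(D_{\bb_t,\Sig\dot\bb_t}\phi-D_{\Sig\bb_t,\dot\bb_t}\phi\big).
\end{equation}
In both (\ref{eq:dcom}) and (\ref{eq:dpar}) we use Lemma~\ref{lem:info} with
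\begin{equation}\label{eq:V}
\mathcal V=\operatorname{span}(\m,\bb_t,\Sig\bb_t).
\end{equation}

\subsection{The least favourable data sets}

For a signed measure $\mu=\sum_i\mu_i\delta_{x_i}$ on $[0,a]$, write
\[
\lambda_i=1-x_i,\qquad \tau_j=\sum_i\mu_i\lambda_ix_i^j .
\]
The following lemma, proved in Appendix~\ref{app:part}, is dual to the choice of polynomial in
Section~\ref{sec:complete}.

\begin{lemma}\label{lem:measure}
Let $k$ be large, let $\gamma\ge1/2$, and let $L$ be given by (\ref{eq:L}). There is such a measure
with at most $L+4$ atoms for which
\[
\sum_i|\mu_i|\le1,\qquad\tau_0=0,\qquad\sum_{j=1}^{L+1}\gamma^{2-j}\tau_j^2\le\frac1k,\qquad
\sum_i\mu_i\ge c\,\Psi^{1/2}.
\]
\end{lemma}

\begin{proposition}\label{prop:path}
For either target and all $k\ge2$ and $p\ge1$, there are data sets indexed by $t\in[0,1/2]$ and
satisfying Assumption~\ref{ass} such that, for every bounded invariant statistic $W$ of the partial
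sketch,
\[
|\theta(t)-\theta(0)|\ge c\,t^2\,\Psi^{1/2},\qquad\Big|\frac d{dt}E_t(W)\Big|\le C\sd_t(W).
\]
\end{proposition}

\begin{proof}
All our paths have $\y\T\y=1$ and $\|\be_F\|^2\le1/2$, so that $1/2\le SSR_F\le1$.

If $k$ is bounded or $\gamma<\max(a,1/2)$, then $\Psi\le C/k$. Take $\bb=\m/(2\kappa)$ and
$\Sig_t=\I-atk^{-1/2}\m\m\T$. Both targets move monotonically with speed at least $ck^{-1/2}$. The
cross-products are constant and the Fisher information for $t$ is at most $C$. The Cram\'er--Rao
inequality gives the claim.

Otherwise take $\mu$ from Lemma~\ref{lem:measure}. Let $\Sig$ have orthonormal eigenvectors
$\mb f_i,\mb f_i'$ with eigenvalue $\lambda_i$ for each atom, and three more, $\mb o_1,\mb o_2,\mb o_3$, with
eigenvalues $1,1,1/\kappa$. Let $\mathcal A$ be the span of all these vectors, and let $\Sig$ be the
identity on $\mathcal A^\perp$. Since $\dim\mathcal A\le2L+11$ and $p\ge k/2$, the size condition of
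Lemma~\ref{lem:info} holds for large $k$.

For the target $\m\T\be_F$, orient the eigenvectors and choose $\be_F=\be_t$ so that
\begin{align*}
\m&=m_1\mb o_1+\tfrac12\sum_i|\mu_i|^{1/2}\mb f_i,\\
\be_t&=\tfrac14(\mb o_2+\mb o_3)+\tfrac12\sum_i\sgn(\mu_i)|\mu_i|^{1/2}(\mb f_i\cos t+\mb f_i'\sin t),
\end{align*}
where $m_1\ge\sqrt3/2$ makes $\|\m\|=1$. With $\bb_t=\Sig\be_t$,
\[
\theta(t)=\tfrac14\cos t\sum_i\mu_i,\qquad\m\T\B^j\bb_t=\tfrac14\tau_j\cos t,\qquad\bb_t\T\B^j\dot\bb_t=0 .
\]
For the target $SSR_F$, take $\m=\mb o_1$ and
\[
\be_t=\tfrac14(\mb o_2+\mb o_3)+\sum_i\Big(\frac{|\mu_i|+t\mu_i}{8\kappa\lambda_i}\Big)^{1/2}\mb f_i .
\]
Then
\[
\theta(t)=\theta(0)-\frac t{8\kappa}\sum_i\mu_i,\qquad\m\T\B^j\bb_t=0,\qquad
\bb_t\T\B^j\dot\bb_t=\frac{\tau_j}{16\kappa}.
\]
In both cases the first claim holds and $\|\dot\bb_t\|\le1$. Because $\tau_0=0$, we have $\m\T\bb_t=0$, and
$\|\bb_t\|\in[1/4,1]$ is constant. So (\ref{eq:dpar}) applies.

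The coordinates of $(\m,\bb_t,\Sig\bb_t)$ along $\mb o_1,\mb o_2,\mb o_3$ form a $3\times3$ matrix whose least
singular value is at least $c$. For the space (\ref{eq:V}) and any $\bv$, it follows that
\[
\|\bP\bv\|\le C\big(|\m\T\bv|+|\bb_t\T\bv|+|\bb_t\T\Sig\bv|\big).
\]
For $\bw=\dot\bb_t$ or $\bw=\Sig\dot\bb_t$, this gives $\|\bP\B^r\bw\|\le C(|\tau_r|+|\tau_{r+1}|+|\tau_{r+2}|)$.
Since $\gamma\ge\max(a,1/2)$, the expression in braces in Lemma~\ref{lem:info} is at most
\[
C\sum_{j=1}^{L+1}\gamma^{2-j}\tau_j^2+\gamma^{-L}a^{2L}\le C/k .
\]
This proves the second claim.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Suppose an estimator $W$ has maximum risk
$\mathcal R$, and $|dE_t(W)/dt|\le\iota\sd_t(W)$ on $[0,t_1]$. Its bias and standard deviation are both at
most $\mathcal R^{1/2}$, so
\begin{equation}\label{eq:two}
|\theta(t_1)-\theta(0)|\le(2+\iota t_1)\,\mathcal R^{1/2}.
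\end{equation}
Proposition~\ref{prop:path} with $t_1=1/2$ gives $\Rp\ge c\Psi$. \qed

\subsection{The length of confidence intervals}

\begin{corollary}
Fix $0<\alpha<1/2$ and either target. Among intervals with coverage at least $1-\alpha$ for all data
satisfying Assumption~\ref{ass}, the smallest worst-case expected length has order $\Psi^{1/2}$. This
holds for complete and for partial sketching, with constants depending only on $\kappa$ and $\alpha$.
\end{corollary}

\begin{proof}
The interval $\widehat\theta\pm(C\Psi/\alpha)^{1/2}$ has the required coverage by Markov's inequality.
Conversely, take any valid interval and the path of Proposition~\ref{prop:path}. Let $W$ be the
indicator that the interval contains $\theta(t_1)$, averaged over $\mb O$. Then $E_{t_1}(W)\ge1-\alpha$,
so $E_0(W)\ge1-\alpha-Ct_1$. For a random rotation of the data set at $t=0$, the interval thus contains
both $\theta(0)$ and $\theta(t_1)$ with probability at least $1-2\alpha-Ct_1$. Take $t_1$ to be a small
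multiple of $1-2\alpha$.
\end{proof}

\subsection{The exact value of the partial sketch}

When $k$ is a fractional power of $p$, the risk does not tend to zero, and we can identify its limit.
Let $T_r$ be the Chebyshev polynomial of degree $r$ and put
\[
\Delta_r=1\Big/T_r\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
This is the worst-case error after $r$ steps of Chebyshev iteration, started at zero, on the full
normal equations.

\begin{theorem}\label{thm:steps}
Fix $\kappa>1$ and an integer $r\ge1$. Let $k,p\to\infty$ with $k^r/p^{r-1}\to\infty$ and
$k^{r+1}/p^r\to0$. For the target $\m\T\be_F$ under Assumption~\ref{ass},
\[
\Rc\to\Delta_r^2\qquad\mbox{and}\qquad\Rp\to\Delta_{r+1}^2 .
\]
\end{theorem}

\begin{proof}
Put $d=r$ for the complete sketch and $d=r+1$ for the partial sketch. Note that $\gamma\to\infty$ and
$2/a-1=(\kappa+1)/(\kappa-1)$. Define $Q$, of degree $d-1$, by
\[
1-(1-x)Q(x)=\Delta_dT_d(2x/a-1).
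\]
Use $\sum_jq_jU_j^{(1)}$ for the complete sketch and $\sum_jq_jU_j^{(0)}$ for the partial sketch. The bias
is at most $\Delta_d$. By Lemma~\ref{lem:var}, the variance is $O(\gamma^{r-1}/k)$, which tends to zero.

For the lower bound, let $x_0,\ldots,x_d$ be the points of $[0,a]$ at which $T_d(2x/a-1)=\pm1$. Let
$\ell_i$ be their Lagrange polynomials and set $\mu_i=\Delta_d\ell_i(1)$. Then
$\sum_i\mu_iG(x_i)=\Delta_dG(1)$ for every polynomial $G$ of degree at most $d$. The sign of $\ell_i(1)$ is
that of $T_d(2x_i/a-1)$. Consequently
\[
\sum_i|\mu_i|=1,\qquad\sum_i\mu_i=\Delta_d,\qquad\tau_0=\cdots=\tau_{d-1}=0 .
\]
Construct $\Sig$ as in Proposition~\ref{prop:path}, and take $SSR_F=1$ and
\[
\m=\sum_i|\mu_i|^{1/2}\mb f_i,\qquad
\be_t=\sum_i\sgn(\mu_i)|\mu_i|^{1/2}(\mb f_i\cos t+\mb f_i'\sin t),\qquad0\le t\le\pi .
\]
Then $\y\T\y$ and $\|\bb_t\|\ge1/\kappa$ are constant, and
\[
\theta(t)=\Delta_d\cos t,\qquad\m\T\B^j\bb_t=\tau_j\cos t,\qquad\bb_t\T\B^j\dot\bb_t=0 .
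\]
Hence $\bP\B^j\dot\bb_t=\mb 0$ for $j<d$. Apply Lemma~\ref{lem:info} with $L=r$, to (\ref{eq:dcom}) when
$d=r$ and to (\ref{eq:dpar}) when $d=r+1$. Only the last term in the braces remains. So (\ref{eq:two})
holds with $t_1=\pi$ and $\iota^2\le Ck\gamma^{-r}\to0$, and its left side is $2\Delta_d$.
\end{proof}

\section{Extension to Other Oblivious Sketches}\label{sec:ext}

A sketch is \emph{oblivious} if the distribution of $\mb S$ does not depend on the data. The Hadamard
and Clarkson--Woodruff sketches are examples. For tall data, no such sketch improves on the Gaussian
risks, even if $\mb S$ is retained.

\begin{theorem}\label{thm:other}
Fix $k$, $p$, $\kappa$ and either target. For each $n$, take any oblivious $k\times n$ sketch and allow
estimators to depend also on $\mb S$. As $n\to\infty$, the lower limits of the complete and partial
minimax risks under Assumption~\ref{ass} are at least $\Rc$ and $\Rp$, respectively.
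\end{theorem}

\begin{proof}
Given $\Gam$, let $(\y,\X)=\mb U\Gam^{1/2}$, where $\mb U$ is uniform among $n\times(p+1)$ matrices with
orthonormal columns. The targets and cross-products do not depend on $\mb U$. Write $\mb S=\mb A\mb S_0$,
where $\mb S_0$ has $k$ orthonormal rows. The matrix $\sqrt n\,\mb S_0\mb U$ is independent of $\mb S$. It is
distributed as a rescaled $k\times(p+1)$ corner of a uniform orthogonal matrix, so it converges in total
variation to a standard Gaussian matrix \citep{diaconis92}.

Given a Gaussian sketch $(\y_s,\X_s)$, draw $\mb S$ independently and supply $\mb S$ and
$(k/n)^{1/2}\mb A(\y_s,\X_s)$ to any clipped estimator designed for the other sketch. The resulting risk
differs from that estimator's risk averaged over $\mb U$ by $o(1)$, uniformly in $\Gam$ and in the
estimator. Randomization cannot lower the minimax risk under squared error, which proves the claim.
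\end{proof}

The upper bound carries over when the leverages are small. Fix $k$ and $p$, and consider data sets
satisfying Assumption~\ref{ass} in which $(\y,\X)$ has full column rank and its largest leverage tends
to zero. For the Hadamard and Clarkson--Woodruff sketches, the central limit theorem of \citet{ahfock21}
states that the sketch of the left singular vectors converges in distribution to a matrix of independent
$N(0,1/k)$ entries. The clipped estimators (\ref{eq:est}) are bounded and continuous, and $\Gam$ ranges
over a compact set. The upper limit of their risk is therefore at most $C\Psi$.

\section{Conclusion}

For well-conditioned data with bounded coefficients and residuals, we have found the optimal accuracy of
a Gaussian sketch at every size, for a coefficient and for the residual sum of squares. The point $k=p$
marks a real loss of information, but consistent inference continues as long as $k\ge p^{1-o(1)}$.
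Knowing $\X\T\y$ and $\y\T\y$ changes only the constants. Our estimators use the spectral bounds in
Assumption~\ref{ass}, and we have not optimized their constants or studied their performance in small
samples. Adapting to an unknown $\kappa$ is a natural next problem.

\appendix

\section{Proofs for Complete Sketching}\label{app:complete}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
Define
\[
\Lambda(z)=\int_a^z\frac{dx}{\{x(x-a)(\gamma-ax)\}^{1/2}},\qquad
K_0=\int_0^a\frac{dx}{\{x(a-x)(\gamma-ax)\}^{1/2}} .
\]
By the Schwarz--Christoffel formula, $\Lambda$ maps the upper half-plane conformally onto a rectangle in
the first quadrant. Its vertices are the images of $0,a,\gamma/a,\infty$, and $[0,a]$ is mapped onto the
left side $[0,iK_0]$. The inversion $z\mapsto\gamma/\bar z$ preserves the half-plane and exchanges $0$ with
$\infty$ and $a$ with $\gamma/a$. It therefore corresponds to reflection in the vertical midline of the
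rectangle. So the upper half of the disc $|z|<R$ is mapped onto
\[
0<\operatorname{Re}\Lambda<\Lambda(R),\qquad0<\operatorname{Im}\Lambda<K_0 ,
\]
with $(a,R)$ and $(-R,0)$ going to the horizontal sides.

By reflection in those two intervals, $\operatorname{Re}\Lambda/\Lambda(R)$ extends to a harmonic function on
the slit disc. It equals zero on the slit and one on the circle. Its value at $z=1$ is (\ref{eq:omega}),
which proves (i).

On $[0,R]$ we have $(1-a)\gamma\le\gamma-ax\le\gamma$, and on $[1,R]$ we have $x(x-a)\asymp x^2$. Hence
$K_0\asymp\Lambda(1)\asymp1/R$ and $\Lambda(R)-\Lambda(1)\asymp(\log R)/R$. This proves (ii), and shows that
$\rho=\exp\{\pi\Lambda(1)/K_0\}$ satisfies $1<\rho\le C$.

For an integer $N\ge0$, the function $\cosh(N\pi\Lambda/K_0)$ is real on the whole diameter $(-R,R)$. It
therefore extends analytically to the disc. Its modulus is at most $1$ on $[0,a]$ and at most
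$\rho^{N/\omega}$ on the disc, and its value at $1$ is at least $\rho^N/2$. Take
$N=\lfloor\omega\log k/(2\log\rho)\rfloor$, so that $\rho^{N/\omega}\le k^{1/2}$ and
$\rho^N\ge k^{\omega/2}/\rho$. Dividing the function by its value at $1$ proves (iii).
\end{proof}

The variance bound and the information inequality both use the following standard count.

\begin{lemma}\label{lem:match}
Among $2s+2t$ points, let $2s$ be joined in $s$ fixed pairs, called links. For a perfect matching of all
the points, let $\ell$ be the number of closed cycles formed by the matching and the links. Then, with
$(-1)!!=1$,
\[
\sum_{\mathrm{matchings}}x^\ell=(2t-1)!!\prod_{i=0}^{s-1}(x+2t+2i).
\]
\end{lemma}

\begin{proof}
The case $s=0$ is clear. Otherwise choose a link. If its ends are matched to each other, deleting them
removes one cycle. If not, delete them and match their two partners, which preserves $\ell$. Each matching
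of the remaining points arises once in the first way and $2(s-1)+2t$ times in the second. The result
follows by induction.
\end{proof}

Below, $(k)_r=k(k-1)\cdots(k-r+1)$.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Choose coordinates in which $\Sig=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$. Write $\bxi_i=\mb K\mb g_i$ and
$\eta_i=\mb h\T\mb g_i$, where $\mb g_i\sim N_{p+1}(\mb 0,\I)$, $\mb K=(\mb 0,\Sig^{1/2})$ and
$\|\mb h\|^2=\y\T\y\le2$. With $\mb E_i=\mb g_i\mb g_i\T-\I$,
\[
\mb M_i=\B-\mb K\mb E_i\mb K\T,\qquad\bxi_i\eta_i=\bb+\mb K\mb E_i\mb h .
\]
Put $\bv_\nu=\mb K\T\B^\nu\bb$ for $\nu\ge0$, and also $\bv_{-1}=-\mb h$ if $s\ge1$. If $s\le1$, put
$\bu_\nu=\mb K\T\B^\nu\m$ for $\nu\ge0$. If $s=2$, put $\bu_\nu=\bv_\nu$ for $\nu\ge-1$. Since $\|\B\|\le a$,
\begin{equation}\label{eq:ends}
\sum_\nu\|\bu_\nu\|\le\kappa+2,\qquad\sum_\nu\|\bv_\nu\|\le\kappa+2 .
\end{equation}

Expand $\sum_jq_jU_j^{(s)}$. The terms with exactly $r\ge1$ factors $\mb E_i$ sum to
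\[
V_r=(-1)^r\av\sum_{\nu_0,\ldots,\nu_r}q_{r+\nu_0+\cdots+\nu_r}\,
\bu_{\nu_0}\T\mb E_{i_1}(\mb K\T\B^{\nu_1}\mb K)\mb E_{i_2}\cdots
(\mb K\T\B^{\nu_{r-1}}\mb K)\mb E_{i_r}\bv_{\nu_r},
\]
where $\nu_1,\ldots,\nu_{r-1}\ge0$. The $\mb E_i$ are independent and centred, so the $V_r$ are centred and
uncorrelated. They vanish for $r>L+s$.

Fix $\nu_0$ and $\nu_r$, and call the end vectors $\bu$ and $\bv$. The matrix $\mb K\T\B^\nu\mb K$ is diagonal,
with entries $0$ and $\lambda_l(1-\lambda_l)^\nu$, and $\sum_{\nu\ge0}\lambda_l(1-\lambda_l)^\nu=1$. After summing over
the other exponents, the corresponding part of $V_r$ has the form
\[
V=\av\sum_{l_1,\ldots,l_{r-1}=1}^pw(l_1,\ldots,l_{r-1})\,
(\bu\T\mb E_{i_1})_{l_1}(\mb E_{i_2})_{l_1l_2}\cdots(\mb E_{i_r}\bv)_{l_{r-1}} .
\]
Up to sign, each weight $w$ is an average of coefficients $q_j$ with $j\ge r-s$. Thus $|w|\le\bar q_{r-s}$.

In $E(V^2)$, two tuples contribute only if they use the same rows. For a single row, the covariance of
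entries $(l,l')$ and $(o,o')$ of $\mb E_i$ is $\delta_{lo}\delta_{l'o'}+\delta_{lo'}\delta_{l'o}$. So $(k)_rE(V^2)$ is a
sum over the $2^rr!$ bijections between the $2r$ index positions of the two copies that carry factors to
factors. A bijection identifies indices along some number $\ell$ of closed cycles and along two open paths,
which join the four end vectors. Taking absolute values, and using the Cauchy--Schwarz inequality on the
open paths, its contribution is at most
\[
\bar q_{r-s}^{\,2}\,\|\bu\|^2\|\bv\|^2p^\ell .
\]

Transfer the $r-1$ summation links and the two end vectors of the second copy to the first, using the
bijection. This gives a perfect matching of the $2r$ positions together with two extra points. The
matching determines the bijection, as one sees by following the second copy from one end to the other.
The first copy supplies $r-1$ links, and four points are unlinked. By Lemma~\ref{lem:match}, the sum of
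$p^\ell$ is at most $3(p+2r)^{r-1}$.

Since $r^2\le k$, we have $(k)_r\ge k^r/2$ and $(p+2r)^{r-1}\le e^4(k\bar\gamma)^{r-1}$. Hence
\[
E(V^2)\le Ck^{-1}\bar\gamma^{\,r-1}\bar q_{r-s}^{\,2}\|\bu\|^2\|\bv\|^2 .
\]
Sum over $\nu_0$ and $\nu_r$ by Minkowski's inequality and (\ref{eq:ends}), and then add the variances of
the $V_r$.
\end{proof}

\section{Proofs for Partial Sketching}\label{app:part}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
The function $\phi$ is smooth on the positive definite matrices. The factorization
\[
\Gam=\begin{pmatrix}1&\be_F\T\\ \mb 0&\I\end{pmatrix}
\begin{pmatrix}SSR_F&\mb 0\\ \mb 0&\Sig\end{pmatrix}
\begin{pmatrix}1&\mb 0\\ \be_F&\I\end{pmatrix}
\]
shows that $\Gam^{-1}\preceq C\I$. Fix an orthonormal basis of $\mathcal A^\perp\subseteq\mathbb R^p$, which has
$p'=p-\dim\mathcal A$ elements. Each basis vector $\e$ satisfies $\Gam\e=\e$, because $\bb\in\mathcal A$.

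Put $\e_0=\bu$. For distinct basis vectors $\e_1,\ldots,\e_r$ and for $\bv\in\mathcal A$, define
\[
\phi_r=D_{\e_0,\e_1}D_{\e_1,\e_2}\cdots D_{\e_{r-1},\e_r}\phi,\qquad J_r(\bv)=D_{\e_r,\bv}\phi_r(\Gam),
\]
with $\phi_0=\phi$. Permuting the basis preserves $\phi$, $\Gam$, $\bu$ and $\bv$. Hence the linear functional
$J_r$ does not depend on which sequence $\e_1,\ldots,\e_r$ is chosen. We must bound $J_0(\bw)$.

\medskip\noindent\emph{Step 1: invariance raises the order of a derivative.}
Let $\bv\in\mathcal A\cap\mathcal V^\perp$ and $\e=\e_{r+1}$. The rotations generated by $\bv\e\T-\e\bv\T$ fix
$\mathcal V$ and $\e_0,\ldots,\e_r$. So $\phi_r$ is invariant under conjugation by them. Differentiating this
invariance gives, at every positive definite $\mb M$,
\[
(D_{\bv,\mb M\e}\,\phi_r)(\mb M)=(D_{\e,\mb M\bv}\,\phi_r)(\mb M).
\]
Take $\mb M=\Gam+t(\e_r\e\T+\e\e_r\T)$. Then $\mb M\e=\e+t\e_r$. Also $\mb M\bv=\Gam\bv=\Sig\bv$, because
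$\bb\T\bv=0$. Differentiating at $t=0$ yields $J_r(\bv)+J_{r+1}(\bv)=J_{r+1}(\Sig\bv)$, that is,
\begin{equation}\label{eq:raise}
J_r(\bv)=-J_{r+1}(\B\bv)\qquad(\bv\in\mathcal A\cap\mathcal V^\perp).
\end{equation}

Let $\bw_r=(-\B)^r\bw$, which lies in $\mathcal A$. Applying (\ref{eq:raise}) to $\bw_r-\bP\bw_r$ gives
\[
J_r(\bw_r)=J_r(\bP\bw_r)+J_{r+1}(\B\bP\bw_r)+J_{r+1}(\bw_{r+1}).
\]
Therefore
\begin{equation}\label{eq:tele}
J_0(\bw)=\sum_{r=0}^LJ_r(\mb d_r),
\end{equation}
where $\mb d_0=\bP\bw_0$, $\mb d_r=\bP\bw_r+\B\bP\bw_{r-1}$ for $0<r<L$, and $\mb d_L=\bw_L+\B\bP\bw_{L-1}$.

\medskip\noindent\emph{Step 2: the higher derivatives have small averaged scores.}
Let $f$ be the joint density of the rows $\mb z_i=(\eta_i,\bxi_i\T)\T$. The Gaussian heat equation reads
$D_{\bu,\bv}f=\sum_{i=1}^k\partial^{(i)}_{\bu}\partial^{(i)}_{\bv}f$, where $\partial^{(i)}_{\bv}$ differentiates
$\mb z_i$ in direction $\bv$. Put $\zeta_i(\bv)=\bv\T\Gam^{-1}\mb z_i$. By Rodrigues' formula,
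$J_r(\bv)=E(WZ_{\e})$, where
\[
Z_{\e}=\sum_{i_0,\ldots,i_r=1}^k
{:}\,\zeta_{i_0}(\bu)\zeta_{i_0}(\e_1)\;\zeta_{i_1}(\e_1)\zeta_{i_1}(\e_2)\cdots
\zeta_{i_r}(\e_r)\zeta_{i_r}(\bv)\,{:}\,.
\]
Here $\e$ stands for the sequence $(\e_1,\ldots,\e_r)$, and the colons denote the Wick product, or
multivariate Hermite polynomial. Wick products of different degrees are orthogonal. For equal degrees,
the expected product is the sum, over bijections between the two lists of factors, of the product of the
paired covariances \citep[Chapter 3]{janson97}.

The covariance of $\zeta_i(\bv)$ and $\zeta_{i'}(\bv')$ is $\delta_{ii'}\bv\T\Gam^{-1}\bv'$. In this inner product
the basis vectors are orthonormal, and they are orthogonal to $\bu$ and $\bv$. Thus $E(Z_{\e}Z_{\e'})=0$ unless
$\e'$ is a rearrangement of $\e$. A contributing bijection pairs equal basis vectors, and pairs the two end
factors with the two end factors. After summation over the row indices, it contributes at most
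$C\|\bv\|^2k^\ell$, where $\ell$ is the number of free row indices.

Fix $\e$ and link the factors of $Z_{\e}$ that share a row index. There are $r+1$ links. A contributing
bijection transfers the links of $Z_{\e'}$ to a perfect matching of these $2r+2$ factors, and $\ell$ is the
number of cycles formed. The matching, together with one of the two ways of pairing the ends, determines
both $\e'$ and the bijection, by following the second copy from its $\bu$ end. Lemma~\ref{lem:match} with
$t=0$ gives
\[
\sum_{\e'}E(Z_{\e}Z_{\e'})\le C\|\bv\|^2\,k(k+2)\cdots(k+2r).
\]
Let $\bar Z_r(\bv)$ be the average of $Z_{\e}$ over all $(p')_r$ sequences. Then
$J_r(\bv)=E\{W\bar Z_r(\bv)\}$ and, for $r\le L$,
\begin{equation}\label{eq:score}
E\{\bar Z_r(\bv)^2\}\le C\|\bv\|^2\,\frac{k(k+2)\cdots(k+2r)}{(p')_r}\le Ck\gamma^{-r}\|\bv\|^2 .
\end{equation}
The last inequality uses $4(L+\dim\mathcal A)^2\le\min(k,p)$. The constants do not depend on $r$.

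\medskip\noindent\emph{Step 3: combining the orders.}
The variables $\bar Z_r(\mb d_r)$ are sums of Wick products of degree $2r+2$, so they are centred and mutually
orthogonal. By (\ref{eq:tele}), (\ref{eq:score}) and the Cauchy--Schwarz inequality,
\[
|J_0(\bw)|^2\le Ck\var(W)\sum_{r=0}^L\gamma^{-r}\|\mb d_r\|^2 .
\]
The lemma follows from $\|\B\|\le1$ and $\gamma\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
For a real polynomial $Q(x)=\sum_{j=0}^{L+1}q_jx^j$, let
\[
\varepsilon(Q)=\max_{0\le x\le a}|1-(1-x)Q(x)|+k^{-1/2}\Big(\sum_{j\ge1}\gamma^{j-2}q_j^2\Big)^{1/2}.
\]
This is the maximum of
\[
\sum_i\mu_i-\sum_{j\ge0}q_j\tau_j+\sum_{j\ge1}q_j\tau_j'
\]
over signed measures with $\sum_i|\mu_i|\le1$ and vectors with
$\sum_{j=1}^{L+1}\gamma^{2-j}(\tau_j')^2\le1/k$. The attainable vectors
$(\sum_i\mu_i,\tau_0,\ldots,\tau_{L+1})$ form a compact convex subset of $\mathbb R^{L+3}$, namely the convex hull
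of those given by signed unit point masses.

The minimax theorem lets us exchange the infimum over $Q$ with the maximum. The inner infimum is finite
only if $\tau_0=0$ and $\tau_j=\tau_j'$ for $j\ge1$. So some $\mu$ satisfies the first three conditions of the
lemma and has $\sum_i\mu_i=\inf_Q\varepsilon(Q)$. By Carath\'eodory's theorem, $L+4$ atoms suffice. It remains
to show that $\varepsilon=\varepsilon(Q)$ satisfies $\varepsilon^2\ge c\Psi$ for every $Q$. We use basic properties of
harmonic measure, for which see \citet[Section 4.3]{ransford95}.

\medskip\noindent\emph{Step 1: a bound near $\gamma=1$.}
We claim that, for all $\gamma\ge1/2$,
\begin{equation}\label{eq:crit}
\gamma^2k\varepsilon^2\ge c\min\{\log k,\ 1/(1-\gamma)_+\}.
\end{equation}
We may suppose that $\gamma^2k\varepsilon^2\le\log k$. Then $\sum_{j\ge1}\gamma^jq_j^2\le\log k$ and, for large $k$,
$\varepsilon\le k^{-1/4}$. Also $|q_0|\le1+\varepsilon$. The function
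\[
h(z)=(1-z)^{-1}-Q(z)=\sum_j(1-q_j)z^j
\]
has modulus at most $C(\log k)^{1/2}$ on $|z|\le1/2$, and at most $\kappa k^{-1/4}$ on $[0,a]$.

In the domain $\{|z|<1/2\}\setminus[0,a/4]$, the slit has harmonic measure at least $c$ from every point of
$|z|=1/4$. The two-constants theorem therefore gives $|h|\le k^{-c}$ on that circle for large $k$. Cauchy's
estimate gives $|1-q_j|\le4^jk^{-c}$, so $q_j\ge1/2$ for all $j\le c\log k$. Hence
\[
\gamma^2k\varepsilon^2\ge\sum_{j\ge1}\gamma^jq_j^2\ge\frac14\sum_{1\le j\le c\log k}\gamma^j ,
\]
which proves (\ref{eq:crit}).

For $\gamma\le1$, this is the required bound. For $1<\gamma\le1+1/\log k$, Lemma~\ref{lem:omega}(ii) gives
$k^{1-\omega}\le C$, so $\Psi\le C(\log k)/k$ and (\ref{eq:crit}) again suffices.

\medskip\noindent\emph{Step 2: the case $\gamma>1+1/\log k$.}
Let $G(z)=1-(1-z)Q(z)$. The Poisson measure of the disc $|z|<R$ at the point $1$ is
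\[
d\Pi=\frac{\gamma-1}{|z-1|^2}\,\frac{d\vartheta}{2\pi},\qquad z=Re^{i\vartheta}.
\]
By Parseval's identity,
\[
\int|G|^2\,d\Pi\le2+2(\gamma-1)\sum_{j\ge0}\gamma^jq_j^2\le C(\gamma-1)\gamma^2k\varepsilon^2 .
\]
The last step uses $|q_0|\le1+\varepsilon$, inequality (\ref{eq:crit}) and $(\gamma-1)\log k\ge1$.

By Lemma~\ref{lem:omega}(i), the harmonic measure of the slit disc at $1$ gives mass $1-\omega$ to the slit and
mass $\omega$ to the circle. On the circle it is dominated by $\Pi$. Now $\log|G|$ is subharmonic, $G(1)=1$, and
$|G|\le\varepsilon$ on the slit. Jensen's inequality on the circle gives
\[
1\le\varepsilon^{2(1-\omega)}\Big(\frac1\omega\int|G|^2\,d\Pi\Big)^\omega .
\]
Since $\omega^{-\omega}\le2$, it follows that
\[
\varepsilon^2\ge c\,k^{-\omega}\gamma^{-3\omega}\Big(\frac\gamma{\gamma-1}\Big)^\omega .
\]
By Lemma~\ref{lem:omega}(ii), $\omega\log\gamma\le C$ and $1-\omega\le C(\gamma-1)$. So $\gamma^{3\omega}$ and
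$\{\gamma/(\gamma-1)\}^{1-\omega}$ are both at most $C$. Therefore
$\varepsilon^2\ge ck^{-\omega}\gamma/(\gamma-1)\ge c\Psi$.
\end{proof}

\end{document}
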